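# A Sample- and Space-Optimal PAC Algorithm for Feature Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laird and Gamble gave an incremental algorithm that divides $\{1,\dots,N\}$ into $h$ intervals, each of probability $1/h\pm\epsilon$, with confidence $1-\delta$. It reads on the order of $\epsilon^{-2}\log N\log(1/\delta)$ samples. We present the *Weigh-and-Cut* algorithm, which solves the same problem under the same hypothesis with $O(\log(h/\delta)/(h\epsilon^2))$ expected samples and $O(h\log(N/h)+\log\log(1/\delta))$ bits. We prove that both bounds are optimal up to constant factors. Earlier methods need either $\Omega(\epsilon^{-2})$ samples or a summary of size $\Omega(1/\epsilon)$. We also determine, up to logarithmic factors, how many samples are needed when the memory is too small to hold the map.

**Keywords.** Feature map, PAC-learning, equi-depth histogram, time–space tradeoff.

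## 1. Introduction

### 1.1. The CDFI algorithm and its successors

A one-dimensional feature map divides an ordered set into $h$ intervals of nearly equal probability. The CDF-Inversion (CDFI) algorithm of Laird and Gamble (1991) learns one by running a binary search for each quantile $i/h$. Their Theorem 3 gives parallel time $O(\log^2N+\epsilon^{-2}\log N\log\delta^{-1})$ on $h$ processors. The space is $O(h(\log N+\log\nu))$ bits, where $\nu$ is the sample size for one step of a search.

Later work offers two ways to do better. The first is to find each quantile more cheaply, for instance by noisy binary search (Karp & Kleinberg, 2007). The selection algorithm of Guha and McGregor (2009) keeps a constant number of words, and its sample size is independent of $N$. McGregor and Valiant (2012) and Qiao and Zhang (2025) obtained smaller rank errors in small space. This approach cannot go below order $\epsilon^{-2}$ samples, since that many are needed to locate the median to within $\epsilon$.

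The second way is to divide a single sample into $h$ equal parts. Chaudhuri, Motwani and Narasayya (1998) showed that a sample of size $1/(h\epsilon^2)$, times a logarithm, then suffices. The sample must be stored, or else passed through a quantile sketch (Greenwald & Khanna, 2001; Karnin, Lang, & Liberty, 2016). The best such sketch takes $O(1/\epsilon)$ words (Gupta, Singhal, & Wu, 2024), which can be far more than $h$.

We know of no earlier algorithm that combines the sample size of the second approach with the memory of the first. The closest in spirit are the splitter algorithms for parallel sorting (Yang, Harsh, & Solomonik, 2023). These measure a coarse partition and then concentrate on the boundaries still unresolved. They rely on exact ranks in a stored data set, which a stream of samples does not supply.

### 1.2. The problem: A definition

Let $\mathbf p$ be an unknown distribution on $X=\{1,\dots,N\}$, observed through independent samples. We are given $h\ge2$, $0<\epsilon<1/h$ and $0<\delta<1$. A *map* is a list $0=m_0<\dots<m_h=N$, with *regions* $R_i=(m_{i-1},m_i]$. It is *correct* if $|\mathbf p(R_i)-1/h|\le\epsilon$ for all $i$. An algorithm *solves the problem* if it outputs a correct map with probability at least $1-\delta$ whenever Laird and Gamble's hypothesis holds:

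**Mappability Condition:** *Every $x\in X$ has $\mathbf p(x)<\epsilon/2$.*

Throughout, $\log$ is binary, and
$$\eta=h\epsilon,\qquad L=\ln(h/\delta).$$
Mappability implies $N/h>2/\eta$.

Algorithms may toss coins. An algorithm uses *$S$ bits* if it has at most $2^S$ states between one sample and the next. Any clock is part of the state. Except in Section 4, the output is determined by the halting state. A *word* has $O(\log N+\log(2+L))$ bits. Reading a sample or operating on words takes unit time.¹

### 1.3. Summary of the results

Our main result, Theorem 6, compares with earlier work as follows.

| Method | Samples | Space |
|---|---|---|
| CDFI | $O(\epsilon^{-2}\log N\log\delta^{-1})$ | $O(h)$ words |
| Small-space selection of each quantile | $\Omega(\epsilon^{-2})$ | $O(h)$ words at best |
| One sample, sketched | $\tilde O(1/(h\epsilon^2))$ | $O(1/\epsilon)$ words |
| Theorem 6(a) | $O(L/(h\epsilon^2))$ expected | $O(h\log(N/h)+\log\log(4/\delta))$ bits |
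| Theorem 6(b) | $O(L/(h\epsilon^2))$ always | $O(h\log(N/h)+L^2\log N)$ bits |

For example, take $\epsilon=h^{-2}$ and constant $\delta$. Earlier methods use about $h^4$ samples with $h$ words, or about $h^3$ samples with $h^2$ words. Ours uses $O(h^3\log h)$ samples with $O(h)$ words.

Theorem 7 shows that each bound in Theorem 6(a) is optimal, even if the other resource is unlimited. Theorem 8 treats algorithms that print the map without storing it. For these, the product of samples and memory is $\epsilon^{-2}$, up to logarithmic factors.

When $h$ is large, our sample is too small to locate the quantiles to within $\epsilon$. We instead arrange for neighboring boundaries to inherit almost the same error, which cancels in the probability of the region between them.

## 2. The Weigh-and-Cut algorithm

Let $\gamma$ be the largest power of $1/2$ not exceeding $\eta/256$, and let $K=2^{13}$. Replace each sample $x$ by $K(x-1)+u$, with $u$ uniform on $\{1,\dots,K\}$. The new samples have a distribution $\mathbf q$ on $Y=\{1,\dots,KN\}$, and
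$$\max_y\mathbf q(y)\le\frac{\gamma}{32h}.\tag{1}$$

Call a partition of $Y$ into $k$ intervals *$\theta$-even* if every interval has $\mathbf q$-probability $(1\pm\theta)/k$. It suffices to find an $(\eta/2)$-even partition into $h$ intervals. Indeed, round each of its boundaries $c_i$ to $m_i=\lfloor c_i/K\rfloor$. Then $0\le\mathbf q((0,c_i])-\mathbf p((0,m_i])<\epsilon/2$. Each region's probability therefore changes by less than $\epsilon/2$, and the rounded map is correct.

We refine a partition repeatedly. When it has $k$ *cells* $C_j=(a_{j-1},a_j]$, we call $\mu(I)=k\,\mathbf q(I)$ the *mass* of an interval $I$, and we call $k$ consecutive samples a *round*. An integer $\lambda\ge\ln(2h)$, chosen later, controls the confidence.

Each procedure has a fixed number of samples and a fixed space allowance. It aborts if the allowance would be exceeded or a step cannot be carried out. The failure probabilities below include aborts.

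### 2.1. Placing the boundaries

A *claim* is a pair $(I,v)$ consisting of an interval and a number in $[0,2]$. Its *error* is $|\mu(I)-v|$. We assume the following oracle now and construct it in Section 2.2.

**The oracle $\mathcal W$.** The input is a $\frac12$-even partition into $k\le h$ cells, with at most one request per cell. All requests in a call are of the same kind.

- *Weigh $C_j$.* The tolerance is $\tau=\gamma/8$. The answer is a multiple $w$ of $\tau$ in $[0,2]$, and it makes the claim $(C_j,w)$.
- *Cut $C_j$ at $v$.* The tolerance is $\tau=\gamma$. The request supplies an earlier weight $w$ with $|w-\mu(C_j)|\le\gamma/2$, and a multiple $v$ of $\tau$ in $[0,w)$. The answer is a point $c\in[a_{j-1},a_j]$, and it makes the claim $((a_{j-1},c],v)$.

With probability at least $1-7ke^{-\lambda}$, all the claims have error at most $4\tau$.

> **Algorithm 1** (Refine $k$ cells into $k'$ cells, where $k<k'\le2k$)
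>
> 1. Weigh all cells, obtaining $w_1,\dots,w_k$. Put $W_j=w_1+\dots+w_j$ and $\Delta=W_k/k'$.
> 2. For $0\le i<k'$, define $j(i)$ by $W_{j(i)-1}\le i\Delta<W_{j(i)}$. Let $v_i$ be $i\Delta-W_{j(i)-1}$, rounded down to a multiple of $\gamma$.
> 3. Using four calls to $\mathcal W$, cut $C_{j(i)}$ at $v_i$ for each $0<i<k'$. Let $c_i$ be the answer.
> 4. Return $0=c_0,c_1,\dots,c_{k'}=KN$. Abort if this list is not increasing.

**Lemma 1.** *Given a $\frac12$-even partition, Algorithm 1 returns a $24\gamma$-even partition with probability at least $1-35ke^{-\lambda}$.*

*Proof.* Suppose that none of the five oracle calls fails. Then $w_j=\mu(C_j)\pm\gamma/2$ and $\Delta=k/k'\pm\gamma/2$. In particular, $0.49\le w_j\le1.51$ and $0.49\le\Delta\le1.01$. So each cell receives at most four cuts, and step 3 can be carried out.

Let $D_j=\sum_{l\le j}(\mu(C_l)-w_l)$, and put $j(k')=k+1$. Rounding contributes an error of at most $\gamma$, and cutting at most $4\gamma$. Thus, for $0\le i\le k'$,
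$$\mu((0,c_i])=i\Delta+D_{j(i)-1}\pm5\gamma.\tag{2}$$
The cells with indices strictly between $j(i-1)$ and $j(i)$ have total weight less than $\Delta$, so there are at most two of them. Hence $j(i)-j(i-1)\le3$, and the $D$-terms for $i-1$ and $i$ differ by at most $3\gamma/2$. Subtracting two instances of (2) gives
$$\mu((0,c_i])-\mu((0,c_{i-1}])=k/k'\pm12\gamma.$$
This is positive, so the list increases. Dividing by $k$ gives $(1\pm24\gamma)/k'$. □

Let *Build* be the procedure that starts from the single cell $Y$ and applies Algorithm 1 with $k'=\min(2k,h)$ until there are $h$ cells. We have $24\gamma<1/2$, and the values of $k$ sum to less than $2h$. This gives the following.

**Corollary 2.** *With probability at least $1-70he^{-\lambda}$, Build returns a $24\gamma$-even partition into $h$ intervals.* □

### 2.2. Constructing the oracle $\mathcal W$

The oracle proposes answers at modest confidence, checks them all together, and repairs the few that are rejected. At tolerance $\tau$, call a claim or an answer *sharp* if its error is at most $\tau$. We use three standard facts.

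*Concentration.* Let $H$ be the number of samples in a round that fall in an interval of mass $\mu\le3$. For $|\theta|\le1$,
$$\mathbb E\,e^{\theta(H-\mu)}\le e^{\mu(e^\theta-1-\theta)}\le e^{3\theta^2}.\tag{3}$$
So for $0<t\le1$, the average of $H$ over $m$ rounds is at least $\mu+t$ with probability at most $e^{-mt^2/12}$. The same bound holds for the lower tail.

*Negative association* (Joag-Dev & Proschan, 1983). Let the intervals $I_j$ be disjoint, and let $f_j\ge0$ be a function of the counts of $I_j$ in a fixed sequence of rounds. If the $f_j$ are all nondecreasing, or all nonincreasing, then
$$\mathbb E\prod_jf_j\le\prod_j\mathbb Ef_j.\tag{4}$$

*Packing.* A self-delimiting code writes an integer $z\ge0$ in $O(\log(2+z))$ bits. By concavity, a list of at most $k$ such integers with sum at most $Z$ takes
$$O(k\log(2+Z/k))\text{ bits}.\tag{5}$$
The function $k\log(2+Z/k)$ increases with $k$.

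**Proposing an answer.** Cuts are proposed by the sample–estimate–update scheme of Guha and McGregor (2009). We let its precision increase as the bracket shrinks. It reads samples from a distribution on an interval $(a,b]$, with cumulative distribution function $F$.

> **Algorithm 2** (Search, with target $\varphi\in[0,1]$, accuracy $\rho<1$ a power of $1/2$, and integer $\ell\ge1$)
>
> For $\beta=1,\frac12,\dots,2\rho$, put $\ell_\beta=\ell+\log(\beta/\rho)$ and repeat the following $64\ell_\beta$ times.
>
> 1. Read $8/\beta$ samples. Let $y$ be the first that lies in $(a,b]$, if any does.
> 2. Read $256\ell_\beta/\beta^2$ more. If $y$ exists, let $\hat F$ be the fraction of them that are at most $y$.
> 3. If $y$ exists, set $a:=y$ when $\hat F\le\varphi-\beta/8$, and set $b:=y$ when $\hat F\ge\varphi+\beta/8$.
>
> Return $a$.

**Lemma 3.** *If no point has probability above $\rho/4$, Algorithm 2 returns $a$ with $|F(a)-\varphi|\le\rho$, except with probability $e^{-\ell}$. It reads a fixed number $\nu=O(\ell^2/\rho^2)$ of samples. It stores three points and $O(\log(\ell/\rho))$ further bits.*

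*Proof.* We show that stage $\beta$ begins with
$$\varphi-\beta\le F(a)\le\varphi\le F(b)\le\varphi+\beta.\tag{6}$$
This holds for $\beta=1$. Call an estimate *accurate* if $|\hat F-F(y)|\le\beta/8$. By Hoeffding's inequality, each estimate is inaccurate with probability at most $2e^{-8\ell_\beta}$. Accurate estimates preserve (6), and the bracket only shrinks.

Suppose that a repetition begins with (6) and with $F(a)<\varphi-\beta/2$. The set
$$G=\{y:\varphi-\beta/2\le F(y)\le\varphi-\beta/4\}$$
lies in $(a,b]$ and has probability at least $\beta/4-\rho/4\ge\beta/8$. The bracket has probability at most $2\beta$. So step 1 finds $y\in G$ with probability at least $(1-1/e)/16>1/32$. An accurate estimate then makes $F(a)\ge\varphi-\beta/2$. The same argument applies to $b$, using the set $\{y:\varphi+\beta/4\le F(y)\le\varphi+\beta/2\}$.

The stage therefore fails to establish (6) for $\beta/2$ with probability at most
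$$128\ell_\beta e^{-8\ell_\beta}+2e^{-2\ell_\beta}\le e^{-\ell_\beta},$$
where we used $\ell_\beta\ge2$. These probabilities sum to less than $e^{-\ell}$. The number of samples is $O(\rho^{-2}\sum_{i\ge1}(\ell+i)^24^{-i})=O(\ell^2/\rho^2)$, and this also bounds every counter. □

A *proposal at level $\ell$* lasts $m=\max(4\nu,48\ell/\tau^2)=O(\ell^2/\gamma^2)$ rounds, where $\nu$ is computed for $\rho=\gamma/4$.

- To weigh $C_j$, count its samples, stopping the count at $2m$. Divide by $m$ and round to the nearest multiple of $\tau$.
- To cut $C_j$ at $v$, run Algorithm 2 on the samples that fall in $C_j$, with $\varphi=v/w$ and $\rho=\gamma/4$. If it has not finished after $m$ rounds, answer with the current $a$.

By (1), no point has conditional probability above $\gamma/16$ in $C_j$, so Lemma 3 applies. For the analysis, generate each sample by first choosing its cell, and then taking the next entry of an independent list of conditional samples for that cell. There are three bad events:

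1. The count of $C_j$ exceeds $m(\mu(C_j)+\tau/2)$.
2. The count of $C_j$ is below $m(\mu(C_j)-\tau/2)$.
3. For a cut, Algorithm 2 fails on the first $\nu$ entries of the list for $C_j$.

Each has probability at most $e^{-\ell}$. If none occurs, the proposal is sharp. For a weight this is immediate. For a cut, the search receives at least $m/4\ge\nu$ samples, and the error is at most
$$\rho\,\mu(C_j)+\varphi\,|\mu(C_j)-w|\le\gamma.$$

Moreover, a given type of bad event occurs in all of $B$ specified cells with probability at most $e^{-\ell B}$. This follows from (4) for the first two types and from independence for the third.

**Checking the answers.** Counting the samples in every claimed interval would cost $\log\lambda$ extra bits per cell, which is too much in general. We use Page's (1954) cumulative sums instead. These stay small when a claim is sharp.

> **Algorithm 3** (Monitor, with tolerance $\tau\le1/8$ a power of $1/2$)
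>
> The input is at most $k$ claims $(I,v)$, with disjoint intervals and each $v$ a multiple of $\tau$.
>
> 1. Give each claim two counters $Z^+=Z^-=0$.
> 2. For $T=12\lambda/\tau^2$ rounds, let $H$ be the count of $I$ in the round, and set
> $$Z^\pm:=\max\{0,\;Z^\pm\pm(H-v)-2\tau\}.$$
> 3. Accept a claim if both of its counters end at most $\tau T$.

**Lemma 4.** *When Algorithm 3 runs without a space limit, the following hold.*

*(i) A claim with error above $4\tau$ is accepted with probability at most $e^{-\lambda}$.*

*(ii) A sharp claim is rejected with probability at most $e^{-\lambda}$.*

*(iii) With probability at least $1-2e^{-\lambda}$, the counters of all sharp claims fit in $O(k\log(1/\tau)+\lambda)$ bits throughout the run.*

*Proof.* Each counter is at least the sum of its increments $\pm(H-v)-2\tau$. Acceptance therefore forces the average of $H$ to lie within $3\tau$ of $v$. If $\mu(I)<v-4\tau$, this has probability at most $e^{-T\tau^2/12}=e^{-\lambda}$. If $\mu(I)>v+4\tau$, stochastic monotonicity of the binomial reduces to the case $\mu(I)=v+4\tau\le3$, where the same bound applies. This proves (i).

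For a sharp claim, each increment $U$ is at most $\pm(H-\mu(I))-\tau$. So (3) gives $\mathbb Ee^{\tau U/3}\le1$. After $t$ rounds, the counter is the maximum, over $0\le i\le t$, of the sum of the last $i$ increments. As in Kingman (1964), reverse the increments and apply the maximal inequality for nonnegative supermartingales. This gives
$$\Pr(Z^\pm\ge z)\le e^{-\tau z/3}.$$
Taking $z=\tau T$ bounds the probability of rejection by $2e^{-4\lambda}$, proving (ii).

The same tail bound gives $\mathbb Ee^{\tau Z^\pm/6}\le2$. The counter $Z^+$ is nondecreasing in the counts of its interval, and $Z^-$ is nonincreasing. Put $\xi=\lambda+\ln T$, and fix a round and a sign. By (4) and Markov's inequality, the sum over sharp claims satisfies
$$\Pr\Big(\sum Z^\pm>6(k+\xi)/\tau\Big)\le2^ke^{-k-\xi}\le e^{-\lambda}/T.$$
Take a union bound over rounds and signs, and apply (5) to the integers $Z^\pm/\tau$. They occupy $O(k\log(1/\tau)+\xi)=O(k\log(1/\tau)+\lambda)$ bits. □

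**Assembling the oracle.** Put $\ell=\lceil2+2\ln\lambda\rceil$ and $B=\lceil k/\lambda^2\rceil+\lambda$.

> **Algorithm 4** (The oracle $\mathcal W$)
>
> 1. *Propose.* Divide the requests into $\ell$ groups of size at most $\lceil k/\ell\rceil$. For one group after another, make proposals at level $\ell$, sharing the samples within the group.
> 2. *Check.* Run Algorithm 3 on all the resulting claims. Keep the accepted answers. Abort if more than $3B$ are rejected.
> 3. *Repair.* For all rejected requests together, make $2\lambda+1$ successive proposals at level 4. Answer each request with the median of its proposals.

**Lemma 5.** *Algorithm 4 implements $\mathcal W$ with $O(k\lambda/\gamma^2)$ samples. Its state occupies $O(k+\lambda^2)$ words, or $O(h\log(N/h)+\lambda^2\log N)$ bits when packed.*

*Proof.* In step 1, a given type of bad event affects at least $B$ requests with probability at most
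$$\binom kBe^{-\ell B}\le(ke^{1-\ell}/B)^B\le e^{-B}\le e^{-\lambda}.$$
So, except with probability $3e^{-\lambda}$, at most $3B$ proposals are not sharp.

By Lemma 4, except with further probability $(k+2)e^{-\lambda}$, step 2 accepts every sharp claim, rejects every claim with error above $4\tau$, and obeys the space bound in (iii).

The sharp answers to a request form an interval, so the median in step 3 is sharp whenever a majority of the proposals are. Each proposal fails independently with probability at most $3e^{-4}<1/16$. Hence the median fails with probability at most $2^{2\lambda+1}16^{-\lambda-1}\le e^{-\lambda}$. The total failure probability is at most $(2k+5)e^{-\lambda}\le7ke^{-\lambda}$.

Step 1 takes $O(\ell^3/\gamma^2)=O(\lambda/\gamma^2)$ rounds, and the other steps take $O(\lambda/\gamma^2)$ rounds. The number of words is $O(k+B\lambda)=O(k+\lambda^2)$.

It remains to count bits when none of these failures occurs. Mappability gives $\log(1/\gamma)=O(\log(N/h))$.

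- Store cells by their lengths, and points by their offsets within cells. By (5), a constant number of points per cell takes $O(h\log(N/h))$ bits.
- Weights, targets and flags take $O(k\log(1/\gamma))$ bits.
- Only one group is active in step 1. Its counters take $O(\lceil k/\ell\rceil\log(\ell/\gamma))=O(k\log(1/\gamma)+\lambda)$ bits.
- In step 2, the counts within a round sum to at most $k$, so they take $O(k)$ bits. Lemma 4(iii) covers the counters of the sharp claims.
- The other counters in step 2, all of step 3, and the shared clock take $O(B\lambda\log N)=O((k/\lambda+\lambda^2)\log N)$ bits.

Finally, $\log N=\log h+\log(N/h)=O(\lambda\log(N/h))$, so the total is as stated. Taking this bound as the space allowance introduces no further failures. □

### 2.3. The complete algorithm

Algorithm 1 adds only a constant number of points and short numbers per cell, since the sums $W_j$ can be formed in one scan. Thus Build obeys the space bounds of Lemma 5 with $k=h$, and it reads $O(h\lambda/\eta^2)$ samples.

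When $\delta$ is very small, taking $\lambda$ of order $L$ would waste space. We instead keep $\lambda$ small and test the whole partition repeatedly.

> **Algorithm 5** (Weigh-and-Cut)
>
> Put $\lambda=\lceil\ln(280h^2)\rceil$ and $r=\lceil\ln(8/\delta)/\ln(2h)\rceil$. Make up to $\lceil\log(2/\delta)\rceil$ trials of the following.
>
> 1. Run Build. If it aborts, end the trial. Otherwise let $I_1,\dots,I_h$ be its intervals.
> 2. Run Algorithm 3 on the claims $(I_i,1)$, with $k=h$ and $\tau=32\gamma$, a total of $2r+1$ times. A run *passes* if it accepts every claim and its counters stay within the bound of Lemma 4(iii).
> 3. If a majority of the runs pass, round the boundaries to $X$, output them, and halt.
>
> If no trial produces an output, report failure.

**Theorem 6.** *Assume the Mappability Condition.*

*(a) Algorithm 5 outputs a correct map with probability at least $1-\delta$. It reads $O(L/(h\epsilon^2))$ samples in expectation and never uses more than $O(h\log(N/h)+\log\log(4/\delta))$ bits.*

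*(b) One run of Build with $\lambda=\lceil\ln(70h/\delta)\rceil$, followed by rounding, outputs a correct map with probability at least $1-\delta$. It never uses more than $O(L/(h\epsilon^2))$ samples or $O(h\log(N/h)+L^2\log N)$ bits.*

*With their states unpacked, the two algorithms use $O(h)$ and $O(h+L^2)$ words, respectively. On $\lceil\log h\rceil$ CREW processors, their times then obey the same bounds as their sample sizes.*

*Proof.* Part (b) follows from Corollary 2 and Lemma 5, because $24\gamma\le\eta/2$ and $h/\eta^2=1/(h\epsilon^2)$.

For (a), Build returns a $24\gamma$-even partition with probability at least $7/8$. All the claims are then sharp. By Lemma 4, each run in step 2 fails to pass with probability at most $(h+2)e^{-\lambda}\le1/(8h)$.

If instead the partition is not $(\eta/2)$-even, some claim has error above $\eta/2\ge4\tau$. Each run then passes with probability at most $e^{-\lambda}\le1/(8h)$. In either case, the majority is wrong with probability at most
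$$2^{2r+1}(8h)^{-r-1}\le(2h)^{-r}\le\delta/8.$$

Each trial therefore produces an output with probability at least $1/2$, and an incorrect output with probability at most $\delta/8$. The expected number of trials is at most 2. So an incorrect map is output with probability at most $\delta/4$, and failure is reported with probability at most $\delta/2$.

A trial reads $O(rh\lambda/\eta^2)=O(hL/\eta^2)$ samples. Since $\lambda=O(\log h)$, we have $\lambda^2=O(h)$ and $\lambda^2\log N=O(h\log(N/h))$. Counting trials, runs and passes adds $O(\log\log(4/\delta))$ bits.

For the time, buffer $\lceil\log h\rceil$ samples and let each processor find the cell of one sample by binary search. One processor does everything else. This is $O(1)$ work per sample, $O(k)$ per round, and $O(k\lambda)$ per oracle call for the medians. Relocating the buffered samples when the cells change costs $O(\log^2h)$ per run of Build. □

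If $\delta\ge\exp(-h^{1/3})$, the space in (b) is $O(h\log(N/h))$. In that range, both bounds of (a) are met in the worst case.

## 3. Lower bounds for feature maps

**Theorem 7.** *Let $\epsilon\le1/(12h)$, $N\ge10/\epsilon$ and $\delta\le1/4$. Every algorithm that solves the problem*

*(a) reads $\Omega(L/(h\epsilon^2))$ samples in expectation on some mappable distribution, and*

*(b) uses $\Omega(h\log(N/h)+\log\log(1/\delta))$ bits.*

Mappability alone requires $N>2/\epsilon$, so the assumption on $N$ only strengthens a constant. Since each sample takes unit time to read, (a) also bounds the time on any number of processors.

*Proof.* Let $V(\mathbf p)$ be the set of correct maps for $\mathbf p$. We use two observations. First, an interval of probability at least $3/h$ meets at least three regions of a correct map, so it contains one entirely. Second,
$$(1+3\eta)(1-\eta)>1+\eta.\tag{7}$$
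Thus multiplying the probability of a correct region by $1+3\eta$ or more makes it incorrect.

*The test distributions.* Let $\mathbf u$ be uniform on $\{1,\dots,N_0\}$, where $N_0\ge9/\epsilon$ is the largest multiple of $3h$ not exceeding $N$.

For $h\ge6$, put $M=\lfloor h/6\rfloor$. Take consecutive intervals $A_1,A_1',\dots,A_M,A_M'$, each of $\mathbf u$-probability $3/h$. To *tilt pair $j$* is to multiply probabilities by $1+3\eta$ on $A_j$ and by $1-3\eta$ on $A_j'$. Let $\mathbf p_j$ be $\mathbf u$ with pair $j$ tilted.

For $h\le5$, put $M=1$. Obtain $\mathbf p_1$ by applying the factor $1+3\eta$ to the first two thirds of the support and $1-6\eta$ to the last third. The first region of any map in $V(\mathbf u)$ lies within the first two thirds.

All these distributions are mappable. By the two observations, the sets $V(\mathbf u),V(\mathbf p_1),\dots,V(\mathbf p_M)$ are pairwise disjoint. Also,
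$$\mathrm{KL}(\mathbf p_j\|\mathbf u)\le\chi^2(\mathbf p_j\|\mathbf u)\le90\eta^2/h.$$

*Samples.* For some $j$, the event $E$ that the output lies in $V(\mathbf p_j)$ has probability at most $\delta/M$ under $\mathbf u$. Under $\mathbf p_j$, it has probability at least $3/4$. Let $n$ be the expected sample size under $\mathbf p_j$, which we may assume finite. The information inequality for sequential tests (Wald, 1947; Kaufmann, Cappé, & Garivier, 2016, Lemma 1) gives
$$n\,\mathrm{KL}(\mathbf p_j\|\mathbf u)\ge\Pr\nolimits_{\mathbf p_j}(E)\ln\frac1{\Pr_{\mathbf u}(E)}-\ln2\ge\frac14\ln\frac M\delta.$$
Since $h/\delta\le11M/\delta\le(M/\delta)^3$, we obtain $n\ge L/(1080h\epsilon^2)$.

*Space for the map.* Distributions with pairwise disjoint sets $V$ require distinct halting states. We construct $2^{\Omega(h\log(N/h))}$ such distributions.

For $h\ge6$, put $b=\lceil13/\eta\rceil$ and $J=\lfloor N\epsilon/10\rfloor$. Take $M$ windows, each divided into $J$ slots of $2b$ consecutive points, and take $b$ spare points. This uses at most $3bJM\le7J/\epsilon\le N$ points.

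In each window, choose a slot and an integer power $f$ of $1+3\eta$ in $[1,2]$. Spread probability $3f/h$ uniformly over the first half of the slot, and $3(2-f)/h$ over the second half. Spread the remaining probability, which is below $6/h$, over the spare points. Every point has probability at most $6/(hb)<\epsilon/2$.

If two such distributions differ in a window, consider one whose $f$ there is no larger. Any correct map for it has a region inside the first half of its slot. Under the other distribution, that region has probability zero or is too large by (7). So the two sets $V$ are disjoint. Each window offers at least $J/(5\eta)\ge\max(2,N/(100h))$ choices, which gives the required count.

For $h\le5$, use the uniform distributions on $\{o+1,\dots,o+b\}\subseteq X$, where $b=\lceil3/\epsilon\rceil$ and $o$ is a multiple of 9. A correct $m_1$ lies within $b\epsilon\le4$ of $o+b/h$. This gives at least $N/15$ disjoint sets $V$.

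*Space for the confidence.* This argument follows Hellman and Cover (1970) and Leighton and Rivest (1986). Under $\mathbf u$ and under $\mathbf p_1$, the algorithm is a Markov chain on at most $2^S$ states. Corresponding transition probabilities differ by a factor of at most 2. Make absorbing the halting states and the states from which halting is impossible. These are the same for both chains.

An absorption probability is a ratio of two sums of products, with each product containing one transition probability per nonabsorbing state (Freidlin & Wentzell, 1984, Chapter 6, Lemma 3.3). It therefore differs between the two chains by a factor of at most $4^{2^S}$. Applying this to outputs in $V(\mathbf p_1)$ gives $\delta\ge4^{-2^S}(1-\delta)$. Hence $S\ge\log\log(1/\delta)-2$. Together with the preceding count, this proves (b). □

## 4. Feature maps that do not fit in memory

Suppose now that the algorithm prints $m_0,\dots,m_h$, in order, on a write-only tape that is not counted as memory. The counting argument above no longer applies, but memory can still be saved only at the expense of samples.

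**Theorem 8.** *In this model, the following hold.*

*(a) For every integer $1\le s\le h$, the problem can be solved with $O(s+L^2)$ words and $O(L/(s\epsilon^2))$ samples in the worst case.*

*(b) Assume $h\ge6$ and the hypotheses of Theorem 7. If an $S$-bit algorithm solves the problem with at most $n$ expected samples on every mappable distribution, then $n(S+\log h)=\Omega(\epsilon^{-2})$.*

*Proof of (a).* Double $K$, and put $\lambda=\lceil L\rceil+c$ for a large constant $c$. We recursively divide an interval $I$ into $r$ regions, starting from $(Y,h)$. Each call uses only the samples that fall in its interval.

If $r\le s$, run the unpacked Build with $r$ in place of $h$, and print the rounded boundaries. Otherwise, let $\rho_r$ be the largest power of $1/2$ not exceeding $\gamma(s/r)^{1/3}$. Run Algorithm 2 a total of $2\lambda+1$ times, with $\varphi=\lfloor r/2\rfloor/r$, $\rho=\rho_r$ and $\ell=3$. Split $I$ at the median answer. Recurse on the left part with $\lfloor r/2\rfloor$, and then on the right part with $\lceil r/2\rceil$.

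A successful split multiplies the ratio $\mathbf q(I)h/r$ by $1\pm3\rho_r$ in each child. Each child has at most $2r/3$ regions. So along any path of the recursion,
$$\sum3\rho_r\le3\gamma\sum_{i\ge0}(2/3)^{i/3}<24\gamma.$$
As long as all splits succeed, we have $\mathbf q(I)\ge r/(2h)$. Conditional point probabilities are then at most $\gamma/(32r)$, as Lemma 3 and Build require. After Build, each ratio lies in $[1-48\gamma,e^{48\gamma}]$, so the final partition is $(\eta/2)$-even.

Give a call that needs $\nu\ge\lambda$ conditional samples a budget of $\lceil16\nu h/r\rceil$ samples from the stream. By Chernoff's bound, this suffices except with probability $e^{-\lambda}$. Each median fails with probability at most $e^{-\lambda}$, as in Lemma 5. The total failure probability is thus $O(he^{-\lambda})\le\delta$.

There are $O(h/(2^is))$ splitting calls with $2^is<r\le2^{i+1}s$. Together they cost $O((h/s)^22^{-4i/3}\lambda/\gamma^2)$ samples. There are $O(h/s)$ calls to Build, each costing $O(h\lambda/\gamma^2)$. The sum is $O(L/(s\epsilon^2))$. The recursion stack adds only $O(\log h)$ words.

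*Proof of (b).* We use the method of Borodin and Cook (1982). For $\sigma\in\{0,1\}^M$, let $\mathbf p_\sigma$ be $\mathbf u$ with pair $j$ tilted whenever $\sigma_j=1$. A correct map has a region $R$ inside each $A_j$. By (7), any such region reveals $\sigma_j$: we have $\sigma_j=0$ exactly when $\mathbf u(R)\ge(1-\eta)/h$.

Divide the run into *epochs* of $T=\lfloor h/(108\eta^2)\rfloor$ samples. Fix a starting state and a set $D$ of $d$ consecutive indices. For each $j\in D$, guess $\sigma_j$ from the first region inside $A_j$ that has both ends printed during the epoch. If there is no such region, the guess fails.

Let $E_\sigma$ be the event that the $d$ guesses equal the bits of $\sigma$ on $D$. Let $\sigma^0$ be $\sigma$ with those bits set to zero. Since $\chi^2(\mathbf p_\sigma\|\mathbf p_{\sigma^0})\le54d\eta^2/h$, the Cauchy–Schwarz inequality gives
$$\Pr\nolimits_\sigma(E_\sigma)\le\Big(\Pr\nolimits_{\sigma^0}(E_\sigma)\,(1+54d\eta^2/h)^T\Big)^{1/2}\le e^{d/4}\Pr\nolimits_{\sigma^0}(E_\sigma)^{1/2}.$$
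As the bits on $D$ vary, the $2^d$ events $E_\sigma$ are disjoint. By concavity, the average of $\Pr_\sigma(E_\sigma)$ over uniform $\sigma$ is at most $(e^{1/4}/\sqrt2)^d\le2^{-d/8}$.

Put $d=\lceil8(S+2\log M+2)\rceil$ and $Q=\lceil4n/T\rceil$. By Markov's inequality, the algorithm prints a correct map within $Q$ epochs with probability at least $1/2$. In such a run, select one region inside each $A_j$. At most $Q$ of the selected regions have their two ends printed in different epochs.

Suppose that $Q\le M/(d+1)$. Then some epoch prints $d$ consecutive selected regions, and so guesses $d$ consecutive bits correctly. A union bound over epochs, starting states and sets $D$ bounds the probability of this, averaged over $\sigma$, by
$$Q\,2^SM\,2^{-d/8}\le1/4.$$
This is a contradiction. Therefore
$$4n+T>\frac{TM}{d+1}=\Omega\Big(\frac1{\epsilon^2(S+\log h)}\Big).$$
The proof of Theorem 7(a) places no restriction on memory or output. It gives $n=\Omega(T)$, which completes the argument. □

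## 5. Conclusions

Under Laird and Gamble's hypothesis, and in the parameter range of Theorem 7, a one-dimensional feature map costs $\Theta(\log(h/\delta)/(h\epsilon^2))$ expected samples and $\Theta(h\log(N/h)+\log\log(1/\delta))$ bits. One algorithm attains both bounds. Compared with CDFI, its sample size has no dependence on $N$ and is smaller by a further factor of nearly $h$.

Several questions remain. For very small $\delta$, we obtain optimal space only with a bound on the expected sample size, and the worst-case version needs $O(L^2)$ extra words. The optimal parallel time is proved for the unpacked state. The two sides of Theorem 8 differ by logarithmic factors. Finally, the constants were chosen to keep the proofs short, and we have not tested the algorithm in practice.

## Notes

1. Laird and Gamble charge $O(\log N)$ time for copying a point. Under our convention, the $\log^2N$ term in their time bound disappears. The comparisons of samples and space are unaffected.
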